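\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tot}{\mathtt{tot}}
\newcommand{\mob}{\mathtt{mob}}
\newcommand{\ex}{\mathtt{ex}}

\title{Complete asymptotic expansion for a multi-class Processor-Sharing queue with impatience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markovian Processor-Sharing queue with any number of patient and impatient classes is considered. The patient load $\varrho<1$ and the service and impatience rates are fixed. The arrival rates of the impatient classes are bounded away from $0$, and their sum is of the order of a large parameter $A$. We prove that the stationary probability of state $z$ has an asymptotic expansion to every order in $1/A$, in relative error, uniformly when $z/A$ lies in a compact subset of the closed orthant that avoids the origin. We also obtain an explicit equivalent that holds uniformly for $|z|=O(A)$, origin included. In particular,
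\[
\mathbb{P}(\text{empty queue})\sim C_0\,A^{\kappa}\,e^{-A(1-\log(1-\varrho))}
\]
with explicit $C_0$ and $\kappa$.

For two classes, this establishes the expansion assumed by Nasri, Simatos and Simonian, corrects the prefactor they derived from it, and proves a conjecture of Simatos and Simonian. For the closed-loop model of mobile networks, we deduce the mean queue lengths up to $o(1)$ as the total load tends to $1$, for any solution of the fixed-point equations that define the model.
\end{abstract}

\section{Queuing Model and Main Results}

This section introduces the queue and its scaling, states the results and applies them to mobile networks. We write $|v|=\sum_k|v_k|$ and $\|v\|$ for the $\ell^1$ and Euclidean norms, and $e_k$ for the unit vectors.

\subsection{Multi-class Processor-Sharing queue with impatient classes}

A server of unit capacity works under the Processor-Sharing (PS) discipline. The customer classes form two disjoint, finite, non-empty sets $I$ and $J$, with $d$ classes in all:
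\begin{itemize}
\item customers of class $i\in I$ are patient, with Poisson arrival rate $\alpha_i$ and exponential service requirements of parameter $\mu_i$;
\item customers of class $j\in J$ have Poisson arrival rate $\beta_j$ and exponential service requirements of parameter $\nu_j$, and each of them abandons at rate $\theta_j$.
\end{itemize}
All parameters are positive. The occupancy is an irreducible Markov process on $\mathbb{N}^d$. From state $z=(n,m)\in\mathbb{N}^I\times\mathbb{N}^J$, its rates are (with $0/0=0$)
\begin{align*}
q(z,z+e_i)&=\alpha_i, & q(z,z-e_i)&=\frac{\mu_in_i}{|z|},\\
q(z,z+e_j)&=\beta_j, & q(z,z-e_j)&=\frac{\nu_jm_j}{|z|}+\theta_jm_j,
\end{align*}
and $q(z)$ denotes their sum. We assume throughout that
\[
\varrho=\sum_{i}\varrho_i<1,\qquad\text{where }\varrho_i=\alpha_i/\mu_i .
\]
This is the condition for a stationary distribution $\Pi$ to exist \cite[Prop.~III.1]{OS}. Let $Z=(N,M)$ have law $\Pi$.

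\subsection{Fast and slow classes in heavy traffic}

Set
\[
A_j=\frac{\beta_j}{\theta_j},\qquad A=\sum_jA_j,\qquad a_j=\frac{A_j}{A},
\]
so that $a$ belongs to the simplex $\Delta=\{a\in\mathbb{R}_+^J:|a|=1\}$. We fix $\alpha,\mu,\nu,\theta$ and some $\beta_0>0$, and let $A\to\infty$ under the constraint $\min_j\beta_j\geqslant\beta_0$. \emph{All estimates hold for large $A$, uniformly over such $\beta$, unless $a$ is said to be fixed.} Some impatient classes may thus keep a bounded arrival rate while others grow.

We use the scaled state $\xi=(x,y)=z/A$ and the abbreviations
\[
\eps=1/A,\qquad s=1+|x|,\qquad \sigma=|x|+|y|.
\]
At fluid scale, the impatient classes relax in a time of order $1$ along the flow
\[
Y_t=\bigl(a_j+(y_j-a_j)e^{-\theta_jt}\bigr)_{j\in J}.
\]
The patient classes move in a time of order $A$, with the averaged drift
\[
b_i(x)=\alpha_i-\frac{\mu_ix_i}{s},\qquad \bar b(x)=\sum_ib_i(x).
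\]
This drift vanishes at $x^*=(\varrho_i/(1-\varrho))_{i\in I}$, and we set $\xi^*=(x^*,a)$. We have $s\,b(x)=B(x-x^*)$ with $B_{ii'}=\alpha_i-\mu_i\mathbf 1_{i=i'}$. Up to a time change, the slow flow is therefore
\[
X_t=x^*+e^{tB}(x-x^*).
\]

This picture suggests comparing $\Pi$ with the probability distribution
\begin{equation}\label{P}
P(n,m)=(1-\varrho)^{A+1}\,\frac{\Gamma(|n|+A+1)}{\Gamma(A+1)}\prod_{i}\frac{\varrho_i^{n_i}}{n_i!}\;\prod_je^{-A_j}\frac{A_j^{m_j}}{m_j!},
\end{equation}
which describes a PS queue with $A$ permanent customers together with independent $M/M/\infty$ queues. For fixed $a$ and $\xi$ with positive entries, Stirling's formula gives
\begin{equation}\label{Stirling}
P(A\xi)\sim\frac{(1-\varrho)\sqrt{s}}{(2\pi A)^{d/2}\prod_k\sqrt{\xi_k}}\;e^{-A(\Phi(x)+\Psi(y))},
\end{equation}
where
\[
\Phi(x)=\sum_ix_i\log\frac{x_i}{\varrho_i}-s\log s-\log(1-\varrho),\qquad
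\Psi(y)=\sum_j\Bigl(y_j\log\frac{y_j}{a_j}-y_j+a_j\Bigr).
\]

\subsection{Main results}

Nasri, Simatos and Simonian \cite{NSS} studied the case of one class of each kind. Their main theorem computes $\Pi(Ax,Ay)$ to first order for $x,y>0$, under the assumption that it has a smooth expansion in powers of $1/A$. We prove that such an expansion exists, for any number of classes. Define
\[
\chi=\sum_j\frac{a_j\nu_j}{\theta_j},\qquad \tau=\sum_j\frac{a_j}{\theta_j},\qquad \kappa=\frac{|\alpha|+\nu\cdot a}{\theta\cdot a},
\]
and, on $\Omega=\mathbb{R}_+^d\setminus\{0\}$,
\begin{align}
V(x,y)&=\frac1\sigma\sum_j\bigl(\nu_j+\bar b(x)\bigr)(a_j-y_j),\label{V}\\
\log\phi(x)&=(1+\chi)\Bigl(\varrho-\frac{|x|}{s}\Bigr)+\tau\int_0^\infty\frac{\bar b(X_t)^2}{1+|X_t|}\,\mathrm dt,\label{phi}\\
f_0(x,y)&=\phi(x)\exp\int_0^\infty V(x,Y_t)\,\mathrm dt.\label{f0}
\end{align}
A function on $\Omega$ is called \emph{smooth} if it is $\mathscr C^\infty$ in $(\xi,a)\in\Omega\times\Delta$, up to the boundary. The dependence on $a$ is left implicit.

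\begin{theorem}\label{T1}
The function $f_0$ is smooth and positive, and there are smooth functions $f_1,f_2,\ldots$ with the following property. For every $p\geqslant1$ and every compact set $\cK\subset\Omega$,
\[
\Pi(z)=P(z)\left[\sum_{l=0}^{p-1}\frac{f_l(z/A)}{A^l}+O\Bigl(\frac1{A^p}\Bigr)\right]
\]
uniformly over $z\in\mathbb{N}^d$ with $z/A\in\cK$.
\end{theorem}

The set $\cK$ may meet the faces of the orthant. The ratio $\Pi/P$ thus has a boundary layer at the origin only, and the next result describes it.

\begin{theorem}\label{T2}
The function $G=\sigma^\kappa f_0$ extends to a positive continuous function of $(\xi,a)\in\mathbb{R}_+^d\times\Delta$. For every $R>0$, uniformly over $0\leqslant|z|\leqslant RA$,
\[
\Pi(z)=P(z)\,G\Bigl(\frac zA\Bigr)\frac{A^\kappa\,|z|!}{\Gamma(|z|+1+\kappa)}
\left[1+O\Bigl(\frac1A+\frac1A\log^2\frac{A}{|z|+1}\Bigr)\right].
\]
In particular, with $H_0=1-\log(1-\varrho)$ and $C_0=(1-\varrho)G(0)/\Gamma(1+\kappa)$,
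\begin{equation}\label{empty}
\Pi(0)=C_0\,A^\kappa e^{-AH_0}\left[1+O\Bigl(\frac{\log^2A}{A}\Bigr)\right].
\end{equation}
\end{theorem}

With two classes, all the integrals can be computed.

\begin{corol}\label{C1}
Suppose there is one class of each kind, and let $\delta(x)=\varrho-x/(x+1)$. There are $\mathscr C^\infty$ functions $h_1,h_2,\ldots$ on $(0,\infty)^2$ such that, for every $p\geqslant1$,
\[
\Pi(Ax,Ay)=\frac{g(x,y)}{2\pi A}\exp\left[-A\bigl(\Phi(x)+\Psi(y)\bigr)-\sum_{l=1}^{p-1}\frac{h_l(x,y)}{A^l}+O\Bigl(\frac1{A^p}\Bigr)\right]
\]
for $(Ax,Ay)\in\mathbb{N}^2$, uniformly on compact subsets of $(0,\infty)^2$. Here
\begin{equation}\label{g}
g(x,y)=(1-\varrho)\sqrt{\frac{x+1}{xy}}\left(\frac{x+1}{x+y}\right)^{\frac{\nu+\mu\delta(x)}{\theta}}
\exp\Bigl[\Bigl(1+\frac\nu\theta\Bigr)\delta(x)+\frac{\mu}{2\theta}\delta(x)^2\Bigr].
\end{equation}
Moreover, \eqref{empty} holds with
\[
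\kappa=\frac{\alpha+\nu}{\theta},\qquad
C_0=\frac{1-\varrho}{\Gamma(1+\kappa)}\exp\Bigl[\varrho\Bigl(1+\frac\nu\theta+\frac{\alpha}{2\theta}\Bigr)\Bigr].
\]
\end{corol}

The hypothesis of \cite[Theorem~1]{NSS} is therefore true, and so is the decay rate $\Phi+\Psi$ found there. The prefactor stated in that theorem has to be corrected (we refer to the arXiv version of May 2021). It has $\nu-\mu\delta(x)$ in place of $\nu+\mu\delta(x)$, and it lacks the last factor of \eqref{g}. Remark~\ref{R1} locates the discrepancy and gives a check.

Estimate \eqref{empty} also proves the conjecture of Simatos and Simonian \cite[Remark~2.8]{SS} that $-A^{-1}\log\Pi(0)\to H_0$ in the two-class queue.

We next describe typical states. Let $\Sigma$ be the $d\times d$ matrix whose only non-zero entries are $\Sigma_{ii'}=x_i^*\mathbf 1_{i=i'}+x_i^*x_{i'}^*$ for $i,i'\in I$, and $\Sigma_{jj}=a_j$ for $j\in J$.

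\begin{theorem}\label{T3}
We have $\sum_z|\Pi(z)-P(z)|=O(A^{-1/2})$. If $a$ converges, then $(Z-A\xi^*)/\sqrt A$ converges weakly to a centered Gaussian vector with covariance $\lim\Sigma$. Whether or not $a$ converges,
\begin{equation}\label{means}
\begin{aligned}
\E N_i&=x_i^*\bigl(A+\varrho-(1-\varrho)\chi\bigr)+O(1/A),\\
\E M_j&=a_j\bigl(A-(1-\varrho)\nu_j/\theta_j\bigr)+O(1/A).
\end{aligned}
\end{equation}
\end{theorem}

\subsection{Application to mobile networks}

In \cite{OS,SS,NSS}, the queue represents a radio cell, and an abandonment is a move to another cell. In a balanced network, incoming and outgoing moves compensate each other. Given exogenous rates $\beta_j^\ex\geqslant\beta_0$, the total arrival rates then satisfy
\begin{equation}\label{FP}
\beta_j=\beta_j^\ex+\theta_j\,\E M_j,\qquad j\in J.
\end{equation}
The total load is $\varrho_\tot=\varrho+\sum_j\beta^\ex_j/\nu_j$. With one class of each kind, \eqref{FP} has a unique solution when $\varrho_\tot<1$ (see \cite[Section~1.4]{NSS} and \cite[Lemma~2.3]{SS}). With more classes we do not discuss solvability, and our result applies to any solution.

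\begin{theorem}\label{T4}
Let $\varrho_\tot\uparrow1$, with $\alpha,\mu,\nu,\theta$ fixed and $\beta_j^\ex\geqslant\beta_0$, and let $\beta$ solve \eqref{FP}. Put
\[
\Lambda=\log\frac1{1-\varrho_\tot},\qquad \bar a_j=\frac{\beta_j^\ex}{\nu_j(\varrho_\tot-\varrho)},
\]
and let $\bar\kappa,\bar C_0$ be the values of $\kappa,C_0$ at $a=\bar a$. Then $a=\bar a+O(1/\Lambda)$ and $A=A_\mob+o(1)$, where
\[
A_\mob=\frac1{H_0}\Bigl(\Lambda+\bar\kappa\log\frac{\Lambda}{H_0}+\log\bar C_0\Bigr).
\]
Formulas \eqref{means} hold with $(A,a)$ replaced by $(A_\mob,\bar a)$ and with error $o(1)$. If $\bar a$ converges, the Gaussian limit of Theorem~\ref{T3} holds with the same replacement.
\end{theorem}

For two classes, the leading term $\Lambda/H_0$ was obtained conditionally in \cite[Theorem~4]{NSS}. It does not depend on the mobility rates $\theta_j$, which first appear in the term of order $\log\Lambda$.

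\subsection{Organization of paper}

Section~\ref{S2} reviews related work and outlines the method. Section~\ref{S3} collects the tools. Theorem~\ref{T1} is proved in Section~\ref{S4}, Theorem~\ref{T2} and Corollary~\ref{C1} in Section~\ref{S5}, and Theorems~\ref{T3} and~\ref{T4} in Section~\ref{S6}. Two elementary lemmas are proved in the appendices.

\section{Earlier work on stationary asymptotics}\label{S2}

\subsection{Logarithmic estimates}

For two classes with $\mu=\nu$, Simatos and Simonian \cite{SS} proved that $\liminf\,-A^{-1}\log\Pi(0)\geqslant1$, and that $Z/\Lambda$ is tight in the closed-loop model. Sample path large deviation principles for the slow component of multi-scale Markov processes are given by Popovic \cite{Pop} and by Kraaij and Schlottke \cite{KS}. These results are on the logarithmic scale and do not give the stationary probability of a single state.

\subsection{Sharp asymptotics}

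The closest work is \cite{NSS}. We take from it the comparison with a product distribution, and the idea of determining each term of the expansion from a solvability condition on $y=a$ at the next order. The multi-class problem is proposed in its conclusion. Formal expansions of this kind for slow--fast jump processes also appear in \cite{NC}. Rigorous expansions of invariant measures are known in other settings, such as small-noise diffusions \cite{Mik} and differential equations with fast Markov modulation \cite{MS}.

Since $\Pi(z)$ is exponentially small, justifying the expansion requires relative error bounds. We first compare $\Pi$ with an approximate solution within distance $O(\sqrt A)$ of $A\xi^*$, where probabilities are only polynomially small. This step uses a dissipation identity in the spirit of the general relative entropy method \cite{MMP}. We then carry the estimate to the other states by the classical method of barriers, using Lyapunov functions of an approximate time reversal of the queue. Both steps lose powers of $A$. The loss is harmless because approximate solutions exist to every order.

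\section{Preliminary results}\label{S3}

The letters $c,C$ denote positive constants, independent of $\beta$ and of the state, which may change from line to line. The index $k$ runs over $I\cup J$. A function of $\xi$ is also viewed as a function of $z=A\xi$.

\subsection{Kolmogorov equations for the ratio $\Pi/P$}

Define
\[
\cL w(z)=\frac1{P(z)}\sum_{z'\neq z}P(z')w(z')q(z',z)-q(z)w(z).
\]
The ratio $f=\Pi/P$ solves $\cL f=0$. Also,
\begin{equation}\label{mass}
\sum_zP(z)\,\cL w(z)=0\qquad\text{for every finitely supported }w.
\end{equation}
Each $M_j$ is dominated by an $M/M/\infty$ queue, so $\E M_j\leqslant A_j$ and $\sum_z\Pi(z)q(z)<\infty$.

Computing the ratios $P(z\pm e_k)/P(z)$ from \eqref{P} gives
\[
\cL w(z)=\sum_{k,\pm}r_k^\pm\,\bigl(w(z\pm e_k)-w(z)\bigr)+V_A\,w(z),
\]
where
\begin{equation}\label{rates}
r_i^+=\alpha_i\frac{s+\eps}{\sigma+\eps},\quad r_i^-=\frac{\mu_ix_i}{s},\quad
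r_j^+=a_j\Bigl(A\theta_j+\frac{\nu_j}{\sigma+\eps}\Bigr),\quad r_j^-=A\theta_jy_j,
\end{equation}
and $V_A=\sum_{k,\pm}r_k^\pm-q(z)$. Since $r_k^-=0$ when $z_k=0$, the same formula holds on the faces of the orthant. Definition \eqref{V} can be rewritten as
\begin{equation}\label{V2}
V=\frac{|\alpha|(1-|y|)+\nu\cdot a-\mu\cdot x-\nu\cdot y}{\sigma}+\frac{\mu\cdot x}{s},
\end{equation}
and hence, for $z\ne0$,
\begin{equation}\label{VA}
V_A=V-\eps\,\frac{|\alpha|(1-|y|)+\nu\cdot a}{\sigma(\sigma+\eps)}.
\end{equation}
For $u>0$ we have the product rule
\begin{equation}\label{product}
\frac{\cL(uh)}{u}=\cG_uh+\frac{\cL u}{u}\,h,\qquad
\cG_uh(z)=\sum_{k,\pm}r_k^\pm\frac{u(z\pm e_k)}{u(z)}\bigl(h(z\pm e_k)-h(z)\bigr).
\end{equation}

Finally, let $\zeta(x)=\sum_ix_i/\mu_i$ and
\[
\omega=\sum_i\frac{r_i^+-r_i^-}{\mu_i}=\varrho\,\frac{s+\eps}{\sigma+\eps}-\frac{|x|}{s}\leqslant\varrho\Bigl(1+\frac1\sigma\Bigr)-\frac{|x|}{s}.
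\]
We fix $x_0\geqslant|x^*|$ such that
\begin{equation}\label{omega}
\omega\leqslant-\frac{1-\varrho}{2}\qquad\text{whenever }|x|\geqslant x_0.
\end{equation}

\subsection{Comparison principle}

For $D\subset\mathbb{N}^d$, let $\partial D$ be the set of states outside $D$ that have a neighbor in $D$.

\begin{lemma}\label{Lcomp}
Let $D\neq\mathbb{N}^d$. Suppose that $\cL w\geqslant0$ on $D$, that $w\leqslant0$ on $\partial D$, and that $\sum_{D}Pq\max(w,0)<\infty$. Then $w\leqslant0$ on $D$.
\end{lemma}

\begin{proof}
Let $D_+=\{z\in D:w(z)>0\}$. For $z\in D_+$,
\[
P(z)w(z)q(z)\leqslant\sum_{z'\in D_+\setminus\{z\}}P(z')w(z')q(z',z).
\]
Sum over $z\in D_+$. Both sides are finite, so
\[
\sum_{z'\in D_+}\sum_{z\notin D_+}P(z')w(z')q(z',z)\leqslant0.
\]
Thus no transition leaves $D_+$, and $D_+$ is empty by irreducibility.
\end{proof}

\subsection{Laplace expansion}

Let $\cN=\{z:|\xi-\xi^*|\leqslant1/2\}$; note that $\sigma\geqslant1/2$ on $\cN$. For $K\geqslant1$, let
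\[
\cB_K=\bigl\{z:\ |n_i-Ax_i^*|\leqslant K\sqrt A,\ \ |m_j-A_j|\leqslant K\sqrt{A_j}\ \text{ for all }i,j\bigr\}.
\]
This box contains $z^*=\lfloor A\xi^*\rfloor$, and it lies in $\cN$ for large $A$. The next lemma is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{LP}
\textup{(a)} For fixed $\eta,C>0$, the sum of $P(z)e^{C\sqrt A(1+\sigma)}$ over $\{|\xi-\xi^*|\geqslant\eta\}$ is $O(e^{-cA})$.

\textup{(b)} Under $P$, the moments of order $l$ of $\xi-\xi^*$ are polynomials in $(\eps,a)$ and are $O(\eps^{\lceil l/2\rceil})$. The mean is $\eps(x^*,0)$ and the matrix of second moments is $\eps\Sigma+O(\eps^2)$. If $a$ converges, $\sqrt A(\xi-\xi^*)$ converges weakly to the centered Gaussian law with covariance $\lim\Sigma$.

\textup{(c)} For smooth $\varphi$, the sum $\sum_{\cN}P\varphi$ has an expansion to all orders in $\eps$, with coefficients smooth in $a$ and leading term $\varphi(\xi^*)$.

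\textup{(d)} For fixed $K$, we have $P\geqslant cA^{-d/2}$ on $\cB_K$.
\end{lemma}

\subsection{Transport equations}

Let $\cD=\sum_j\theta_j(a_j-y_j)\partial_{y_j}$ be the derivative along the fast flow. This flow satisfies
\begin{equation}\label{Ylow}
|Y_t|\geqslant e^{-\theta_{\max}t}|y|+1-e^{-\theta_{\min}t}.
\end{equation}
For the slow flow we use the quadratic form with weights $1/\alpha_i$, as in the stability proof of \cite{OS}. By the Cauchy--Schwarz inequality, every $v\in\mathbb{R}^I$ satisfies
\begin{equation}\label{quad}
\sum_i\frac{v_i(Bv)_i}{\alpha_i}=\Bigl(\sum_iv_i\Bigr)^2-\sum_i\frac{v_i^2}{\varrho_i}\leqslant-(1-\varrho)\sum_i\frac{v_i^2}{\varrho_i}.
\end{equation}

\begin{lemma}\label{Ltr}
\textup{(a)} If $\varphi$ is smooth and vanishes on $y=a$, then $v=\int_0^\infty\varphi(x,Y_t)\,\mathrm dt$ is smooth and $\cD v=-\varphi$.

\textup{(b)} If $\varphi$ is $\mathscr C^\infty$ in $(x,a)\in\mathbb{R}_+^I\times\Delta$ and vanishes at $x=x^*$, then $\psi=\int_0^\infty(1+|X_t|)\varphi(X_t)\,\mathrm dt$ is $\mathscr C^\infty$ on the same set and $b\cdot\nabla\psi=-\varphi$.
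\end{lemma}

The proof is in Appendix~\ref{AppB}. The lemma shows that $f_0$ is smooth and positive, with $f_0(\xi^*)=1$ and
\begin{equation}\label{transport}
(\cD+V)f_0=0,\qquad b\cdot\nabla\log\phi=-\frac{\bar b}{s^2}\,(1+\chi+\tau\bar b).
\end{equation}

\section{Proof of Theorem~\ref{T1}}\label{S4}

We construct approximate solutions of $\cL u=0$, obtain a rough global bound on $f$, and then show that $f/u$ is almost constant.

\subsection{Approximate solutions}

\begin{prop}\label{Pform}
For each $p\geqslant1$ there is a polynomial $u_p$ in $\eps$, with smooth coefficients and constant term $f_0$, such that $\cL u_p=O(\eps^p)$ on compact subsets of $\Omega$. The difference $u_{p+1}-u_p$ is divisible by $\eps^{p-1}$.
\end{prop}

\begin{proof}
Let $w$ be smooth. By \eqref{rates}, \eqref{VA} and Taylor's formula, $\cL w$ has an expansion $\sum_{l\geqslant0}\eps^l\cL_lw$, uniformly on compact subsets of $\Omega$. The $\cL_l$ are differential operators with smooth coefficients. We have $\cL_0=\cD+V$ and, at points where $y=a$,
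\begin{equation}\label{L1}
\cL_1w=b\cdot\nabla_xw+\sum_ja_j\Bigl(\theta_j\,\partial_{y_j}^2w+\frac{\nu_j}{s}\,\partial_{y_j}w-\frac{\nu_j}{s^2}\,w\Bigr).
\end{equation}
Put $\gamma_j=(\nu_j+\bar b(x))/\theta_j$. On the line $y=a+te_j$, the integral in \eqref{f0} is explicit and gives
\begin{equation}\label{line}
f_0(x,a+te_j)=\phi(x)\,(1+t/s)^{-\gamma_j}.
\end{equation}
On $y=a$, it follows from \eqref{L1}, \eqref{line} and \eqref{transport} that
\begin{equation}\label{L1f0}
\frac{\cL_1f_0}{f_0}=b\cdot\nabla\log\phi+\frac1{s^2}\sum_ja_j(1+\gamma_j)(\theta_j\gamma_j-\nu_j)=0.
\end{equation}

Take $u_1=f_0$, for which $\cL_0u_1=0$. Suppose that $u_p$ has been constructed so that the first $p$ coefficients of the expansion of $\cL u_p$ vanish. Write
\[
\cL u_p=\eps^pf_0\,\varphi+O(\eps^{p+1})
\]
with $\varphi$ smooth. We claim that $\varphi(\xi^*)=0$. Fix $a$ with positive entries and apply \eqref{mass} to $u_p\mathbf 1_{\cN}$. States adjacent to the boundary of $\cN$ contribute an exponentially small amount, by Lemma~\ref{LP}(a). Lemma~\ref{LP}(c) then gives $0=\eps^p(\varphi(\xi^*)+O(\eps))$. The claim follows for such $a$, and for all $a\in\Delta$ by continuity.

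By Lemma~\ref{Ltr}(b), there is $\psi(x)$ with $b\cdot\nabla\psi=-\varphi|_{y=a}$. For $p=1$ we have $\psi=0$, by \eqref{L1f0}. Equations \eqref{L1} and \eqref{L1f0} show that
\[
\widetilde\varphi=\varphi+\cL_1(f_0\psi)/f_0
\]
vanishes on $y=a$. Lemma~\ref{Ltr}(a) thus gives a smooth $v$ with $\cD v=-\widetilde\varphi$. Set
\[
u_{p+1}=u_p+\eps^{p-1}f_0\psi+\eps^pf_0v.
\]
Since $\cL_0(f_0\psi)=0$ and $\cL_0(f_0v)=f_0\cD v$, the first $p+1$ coefficients of $\cL u_{p+1}$ vanish.
\end{proof}

\subsection{Neighborhood of the origin}

Let
\[
\sigma_0=\frac{\theta_{\min}}{16\,\theta_{\max}(1+\max_\Delta\kappa)},\qquad \ell_0=\lceil\sigma_0A\rceil.
\]
For a state $z$ with $|z|=\ell$, set
\[
T(z)=\frac{A^\kappa\,\ell!}{\Gamma(\ell+1+\kappa)},\qquad F(z)=T(z)\,G(z/A),\qquad L_\ell=\log\frac A{\ell+1}.
\]
For large $A$ we have $L_\ell\geqslant1$ whenever $\ell\leqslant\ell_0$.

\begin{prop}\label{Pcorner}
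The function $G$ has a positive continuous extension to $\mathbb{R}_+^d\times\Delta$. For $|z|=\ell<\ell_0$,
\[
(1-C\eps L_\ell^2)\min_{|z'|=\ell_0}\frac{f(z')}{F(z')}\leqslant\frac{f(z)}{F(z)}\leqslant(1+C\eps L_\ell^2)\max_{|z'|=\ell_0}\frac{f(z')}{F(z')}.
\]
\end{prop}

\begin{proof}
\textbf{(a)} \emph{Regularity of $S=\log G$.} Let $\widetilde V=V-\kappa\,\theta\cdot(a-y)/\sigma$, which vanishes on $y=a$. By \eqref{V2} and the definition of $\kappa$,
\[
\widetilde V=\frac{\kappa\,\theta\cdot y-|\alpha||y|-\mu\cdot x-\nu\cdot y}{\sigma}+\frac{\mu\cdot x}{s}.
\]
The first term is homogeneous of degree $0$. Hence the $\xi$-derivatives of $\widetilde V$ of order $l\geqslant 0$ are $O(\sigma^{-l})$ for $\sigma\leqslant2$. Since $\cD\log\sigma=\theta\cdot(a-y)/\sigma$, we have
\[
S=\log\phi+\kappa\log s+\int_0^\infty\widetilde V(x,Y_t)\,\mathrm dt,\qquad \cD S=-\widetilde V.
\]
Suppose $\sigma\leqslant1$. The integral over $t\geqslant1$ is $\mathscr C^\infty$ up to $\xi=0$, by Lemma~\ref{Ltr}(a) applied at the point $(x,Y_1)\in\Omega$. For $t\leqslant1$, \eqref{Ylow} gives $c(\sigma+t)\leqslant|x|+|Y_t|\leqslant2$. So $S$ extends continuously to $\xi=0$ by dominated convergence, and differentiation under the integral gives
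\begin{equation}\label{Sreg}
\nabla S=O\bigl(\log(2/\sigma)\bigr),\qquad\nabla^2S=O(1/\sigma).
\end{equation}

\textbf{(b)} \emph{The residual of $F$.} Put $\eta_\ell=L_\ell/(\ell+1)$. We show that
\begin{equation}\label{resF}
\cL F/F=O(\eta_\ell),\qquad \ell<\ell_0.
\end{equation}
A step up multiplies $T$ by $(\ell+1)/(\ell+1+\kappa)$, and a step down multiplies it by $1+\kappa/\ell$. Moreover,
\begin{equation}\label{up}
\sum_kr_k^+=A\,(\theta\cdot a)\,\frac{\ell+1+\kappa}{\ell+1}+|\alpha|\,\frac{|n|+1}{\ell+1}.
\end{equation}
The terms of order $A$ in $\cL T/T$ therefore cancel. For $\ell\geqslant1$,
\begin{align*}
\frac{\cL T}{T}&=|\alpha|\Bigl(\frac{|n|+1}{\ell+1+\kappa}-1\Bigr)+\frac{\mu\cdot x}{s}\Bigl(1+\frac\kappa\ell\Bigr)+\frac{\kappa\,\theta\cdot m-\mu\cdot n-\nu\cdot m}{\ell}\\
&=\widetilde V+O(1/\ell),
\end{align*}
and $\cL T/T=O(1)$ for $\ell=0$.

By \eqref{Sreg}, the increments of $S$ between neighboring states are $O(\eps L_\ell)$. This includes $\ell\leqslant1$, because the logarithm is integrable at $0$. For $\ell\geqslant2$, Taylor's formula and the inequality $\eps L_\ell\leqslant1/(\ell+1)$ give
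\[
\frac{G(\xi\pm\eps e_k)}{G(\xi)}-1=\pm\eps\,\partial_kS+O(\eps\eta_\ell).
\]
All rates of $\cG_T$ are $O(A)$. Up to errors $O(A/(\ell+1))$, they equal $A\theta_ja_j$ in direction $e_j$, $A\theta_jy_j$ in direction $-e_j$, and $0$ in directions $\pm e_i$. Hence
\[
\cG_TG/G=\cD S+O(\eta_\ell)=-\widetilde V+O(\eta_\ell),\qquad\ell\geqslant2,
\]
while $\cG_TG/G=O(L_\ell)=O(\eta_\ell)$ for $\ell\leqslant1$. Now \eqref{resF} follows from \eqref{product}.

\textbf{(c)} \emph{Barriers.} Let $U(z)=\eps\sum_{l=\ell}^{\ell_0-1}\eta_l$. Then $0\leqslant U\leqslant2\eps L_\ell^2=o(1)$, and $U=0$ on level $\ell_0$. A step up lowers $U$ by $\eps\eta_\ell$. A step down raises it by $\eps\eta_{\ell-1}\leqslant4\eps\eta_\ell$.

By \eqref{up}, the total upward rate of $\cG_F$ is at least $(1-o(1))A\theta_{\min}$. By the choice of $\sigma_0$, its total downward rate is at most $(1+o(1))A\theta_{\min}/16$. Thus $\cG_FU\leqslant-\theta_{\min}\eta_\ell/2$. With \eqref{product} and \eqref{resF}, this gives $\cL(FU)\leqslant-\theta_{\min}\eta_\ell F/4$. For a large enough constant $K$, we obtain
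\[
\cL\bigl(F(1+KU)\bigr)\leqslant0\leqslant\cL\bigl(F(1-KU)\bigr)\qquad\text{on }D=\{|z|<\ell_0\}.
\]
Let $\underline h$ and $\overline h$ be the minimum and the maximum in the statement. It remains to apply Lemma~\ref{Lcomp} on $D$ to $f-\overline hF(1+KU)$ and to $\underline hF(1-KU)-f$.
\end{proof}

\subsection{A global upper bound}

Let $R_0=x_0+2$ and
\[
\bar f=\max\{f(z):\sigma_0\leqslant\sigma\leqslant R_0\}.
\]
The set in this maximum contains $\cN$.

\begin{prop}\label{Pglobal}
For all $z\in\mathbb{N}^d$, we have $f(z)\leqslant\bar f\,e^{C\sqrt A(1+\sigma)}$.
\end{prop}

\begin{proof}
We have $F\geqslant c$ on level $\ell_0$ and $F\leqslant CA^\kappa$ below it. Proposition~\ref{Pcorner} therefore gives $f\leqslant CA^\kappa\bar f$ for $\sigma<\sigma_0$.

It remains to treat $D=\{\sigma>R_0\}$. Put $\psi=\sqrt{1+\|y-a\|^2}$ and $t=\|y-a\|/\psi$, and consider
\[
W=\exp\bigl[\sqrt A\,(K\zeta(x)+\psi)\bigr]\geqslant1,
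\]
where $K>0$ is to be chosen. We bound the three parts of $\cL W/W$ on $D$.
\begin{itemize}
\item The rates $r_i^\pm$ are bounded, so the patient classes contribute $K\sqrt\eps\,\omega+O(K^2\eps)$.
\item We have $\|\nabla\psi\|=t$ and $\|\nabla^2\psi\|\leqslant1/\psi$. Hence
\[
\frac{W(z\pm e_j)}{W(z)}-1=\pm\sqrt\eps\,\partial_{y_j}\psi+O\bigl(\eps^{3/2}/\psi+\eps t^2\bigr).
\]
Also $r_j^\pm=O(A\psi)$ and $r_j^+-r_j^-=A\theta_j(a_j-y_j)+O(1)$. So the impatient classes contribute at most $-\theta_{\min}\sqrt A\,\psi t^2+C(\sqrt\eps+\psi t^2)$.
\item Since $\psi\leqslant C\sigma$ and $\bar b$ is bounded, \eqref{V} and \eqref{VA} give
\[
|V_A|\leqslant C(t+\eps)\leqslant\tfrac14\theta_{\min}\sqrt A\,t^2+C\sqrt\eps.
\]
\end{itemize}
Adding these bounds, we find $C_1>0$, independent of $K$, such that for large $A$
\[
\frac{\cL W}{W}\leqslant-\frac{\theta_{\min}}2\sqrt A\,t^2+\sqrt\eps\,(C_1+K\omega)+O(K^2\eps).
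\]
Take $K=4C_1/(1-\varrho)$. On $D$, either $|x|\geqslant x_0$ or $|y|\geqslant2$. In the first case, $C_1+K\omega\leqslant-C_1$ by \eqref{omega}. In the second case, $t\geqslant c$ and $\omega\leqslant2$. Thus $\cL W\leqslant0$ on $D$ for large $A$.

The function $w=f-\bar fW$ is non-positive on $\partial D$, and $P\max(w,0)\leqslant\Pi$. Lemma~\ref{Lcomp} gives $f\leqslant\bar fW$ on $D$.
\end{proof}

\subsection{Neighborhood of the equilibrium}

Fix $p\geqslant2d+2$ and write
\[
u=u_p,\qquad h=\frac{f}{\bar f\,u},\qquad h^*=h(z^*).
\]
On any compact subset of $\Omega$ we have $c\leqslant u\leqslant C$ for large $A$. In particular $0<h\leqslant C$ on $\cN$.

\begin{prop}\label{Pcenter}
For fixed $K$, we have $h=h^*+O(A^{d-p/2})$ on $\cB_K$.
\end{prop}

\begin{proof}
Consider the non-zero vectors $\mathbf v(z)=(f(z)/\bar f,\ u(z)\mathbf 1_\cN(z))\in\mathbb{R}^2$ and their directions $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$. Since $\sum_z Pq\|\mathbf v\|<\infty$, we may rearrange sums to get
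\begin{align*}
\sum_zP(z)\,\hat{\mathbf v}(z)\cdot\cL\mathbf v(z)
&=\sum_{z\ne z'}P(z)q(z,z')\,\mathbf v(z)\cdot\bigl(\hat{\mathbf v}(z')-\hat{\mathbf v}(z)\bigr)\\
&=-\frac12\sum_{z\ne z'}P(z)q(z,z')\,\|\mathbf v(z)\|\,\|\hat{\mathbf v}(z')-\hat{\mathbf v}(z)\|^2.
\end{align*}
As $\cL f=0$, the left-hand side is at most $\sum_zP|\cL(u\mathbf 1_\cN)|$ in absolute value. This is $O(\eps^p)$ by Proposition~\ref{Pform} and Lemma~\ref{LP}(a).

Let $z$ and $z+e_k$ belong to $\cB_K$. Then $\|\mathbf v(z)\|\geqslant c$, $q(z,z+e_k)\geqslant c$ and, by Lemma~\ref{LP}(d), $P(z)\geqslant cA^{-d/2}$. Keeping a single term of the last sum gives
\[
\|\hat{\mathbf v}(z+e_k)-\hat{\mathbf v}(z)\|\leqslant CA^{d/4-p/2}.
\]
On $\cN$ we have $\hat{\mathbf v}=(h,1)/\sqrt{1+h^2}$ with $h$ bounded. The same estimate therefore holds for $|h(z+e_k)-h(z)|$. Finally, any state of $\cB_K$ is joined to $z^*$ by a path of $O(\sqrt A)$ steps in $\cB_K$, and $d/4+1/2\leqslant d$.
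\end{proof}

\subsection{Extension to compact sets}

\begin{prop}\label{Pbulk}
We have $h=h^*+O(A^{d-p/2})$ on every compact set $\cK\subset\Omega$.
\end{prop}

\begin{proof}
For a constant $R>1$, set
\[
\lambda_1=\frac1R-\sigma,\qquad\lambda_2=|y|-R,\qquad\lambda_3=\zeta(x)-R,\qquad D=\{z:\max_l\lambda_l<0\}.
\]
Choose $R$ so large that $\max_l\lambda_l\leqslant-1/R$ on $\cK$ and on $\cN$, and that
\begin{equation}\label{inward}
\begin{aligned}
\lambda_1\geqslant-1/R&\ \Longrightarrow\ \theta\cdot(a-y)\geqslant\theta_{\min}/2,\\
\lambda_2\geqslant-1/R&\ \Longrightarrow\ \theta\cdot(a-y)\leqslant-1,\\
\lambda_3\geqslant-1/R&\ \Longrightarrow\ |x|\geqslant x_0.
\end{aligned}
\end{equation}
After scaling, $D\cup\partial D$ lies in a fixed compact subset of $\Omega$. Let $\mathcal Hw=\cL(uw)/u$. By \eqref{product}, on $D$,
\[
\mathcal Hw=\cG_uw+O(\eps^p)\,w,\qquad\mathcal Hh=0.
\]
By \eqref{rates}, the rates $\hat r_k^\pm=r_k^\pm(1+O(\eps))$ of $\cG_u$ satisfy on $D$
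\begin{gather*}
\hat r_j^+=\theta_jA_j(1+O(\eps)),\qquad\hat r_j^-=\theta_jm_j(1+O(\eps)),\\
\hat r_i^\pm=O(1),\qquad\hat r_i^+-\hat r_i^-=b_i(x)+O(\|y-a\|+\eps).
\end{gather*}

\textbf{(a)} \emph{An interior barrier.} Let
\[
E_1=\sum_j\frac{(m_j-A_j)^2}{A_j}\geqslant A\|y-a\|^2,\qquad E_2=\sum_i\frac{(n_i-Ax_i^*)^2}{\alpha_i}.
\]
On $D$ we have $\eps|m_j-A_j|=O(1)$, so
\[
\cG_u(m_j-A_j)^2=-2\theta_j(m_j-A_j)^2+O(A_j+m_j)\leqslant-\theta_j(m_j-A_j)^2+C(A_j+1).
\]
As $A_j\geqslant\beta_0/\theta_j$, this gives $\cG_uE_1\leqslant-cE_1+C$. By \eqref{quad},
\begin{align*}
\cG_uE_2&=2A\sum_i\frac{x_i-x_i^*}{\alpha_i}\bigl(b_i(x)+O(\|y-a\|)\bigr)+O(1)\\
&\leqslant-cA\|x-x^*\|^2+CE_1+C.
\end{align*}
For a large constant $C_2$, the function $E=C_2E_1+E_2$ thus satisfies
\[
\cG_uE\leqslant-c\,\bigl(E_1+A\|x-x^*\|^2\bigr)+C.
\]
Outside $\cB_K$, the bracket is at least $K^2$. Also $0\leqslant E\leqslant CA^2$ on $D$, and $p\geqslant3$. We can therefore fix $K$ such that
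\[
\mathcal HE\leqslant-1\qquad\text{on }D\setminus\cB_K.
\]

\textbf{(b)} \emph{Boundary barriers.} Let $W_l=\exp[A^{3/4}(\lambda_l+1/(2R))]$ for $l=1,2,3$. The increments of the exponents are $O(A^{-1/4})$. Hence, on $D$,
\begin{align*}
\cG_uW_1/W_1&=-A^{3/4}\,\theta\cdot(a-y)+O(A^{1/2}),\\
\cG_uW_2/W_2&=A^{3/4}\,\theta\cdot(a-y)+O(A^{1/2}),\\
\cG_uW_3/W_3&=A^{-1/4}\,\omega+O(A^{-1/2}).
\end{align*}
Where $\lambda_l\geqslant-1/R$, \eqref{inward} and \eqref{omega} give $\mathcal HW_l\leqslant0$. Where $\lambda_l\leqslant-1/R$, both $W_l$ and $\mathcal HW_l$ are $O(Ae^{-A^{3/4}/(2R)})$. So $W=W_1+W_2+W_3$ satisfies $\mathcal HW\leqslant\eps^p$ on $D$, and $W\leqslant\eps^p$ on $\cK$. On $\partial D$ we have $W\geqslant e^{A^{3/4}/(2R)}$, which exceeds $|h-h^*|$ by Proposition~\ref{Pglobal}.

\textbf{(c)} \emph{Comparison.} Put
\[
w=\max_{\cB_K}|h-h^*|+C_3\,\eps^pE+W.
\]
The operator $\mathcal H$ maps bounded constants to $O(\eps^p)$. For a large constant $C_3$, we thus have $\mathcal H(\pm(h-h^*)-w)\geqslant0$ on $D\setminus\cB_K$. Moreover $|h-h^*|\leqslant w$ on $\cB_K\cup\partial D$. Lemma~\ref{Lcomp}, applied to $u\,(\pm(h-h^*)-w)$ on $D\setminus\cB_K$, gives $|h-h^*|\leqslant w$ on $D$. On $\cK$, Proposition~\ref{Pcenter} gives $w=O(A^{d-p/2}+A^{2-p})=O(A^{d-p/2})$.
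\end{proof}

\subsection{Normalization}

At a state where the maximum $\bar f$ is attained, $h=1/u\geqslant c$. Proposition~\ref{Pbulk} then shows that $c\leqslant h^*\leqslant C$. Let $\Xi_p=\sum_\cN Pu_p$, which is $1+O(\eps)$ by Lemma~\ref{LP}(c). Propositions~\ref{Pglobal} and~\ref{Pbulk} and Lemma~\ref{LP}(a) give
\[
\frac1{\bar f}=\sum_zP(z)\frac{f(z)}{\bar f}=h^*\,\Xi_p+O(A^{d-p/2}).
\]
Hence $\bar f$ is bounded and, on compact subsets of $\Omega$,
\[
f=\bar f\,h\,u_p=\frac{u_p}{\Xi_p}+O(A^{d-p/2}).
\]
By Lemma~\ref{LP}(c), $u_p/\Xi_p$ has an expansion in powers of $\eps$ with smooth coefficients and leading term $f_0$. Since $u_{p+1}-u_p$ is divisible by $\eps^{p-1}$, the coefficient of $\eps^l$ does not depend on $p$ once $p\geqslant l+2$. Call it $f_l$. As $p$ is arbitrarily large, Theorem~\ref{T1} follows. \qed

\medskip
Since $\bar f$ is bounded, Proposition~\ref{Pglobal} also yields
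\begin{equation}\label{global}
\Pi(z)\leqslant P(z)\,e^{C\sqrt A(1+\sigma)},\qquad z\in\mathbb{N}^d.
\end{equation}

\section{Proof of Theorem~\ref{T2}}\label{S5}

The extension of $G$ was obtained in Proposition~\ref{Pcorner}. We may assume $R\geqslant1$. For $\sigma_0\leqslant\sigma\leqslant R$, Stirling's formula gives $T=\sigma^{-\kappa}(1+O(\eps))$, so that $F=f_0(1+O(\eps))$. By Theorem~\ref{T1}, $f/F=1+O(\eps)$ in this range, which includes level $\ell_0$. Proposition~\ref{Pcorner} then gives $f/F=1+O(\eps L_\ell^2)$ for $\ell<\ell_0$. This proves the uniform estimate. Since $P(0)=(1-\varrho)e^{-AH_0}$, taking $z=0$ yields \eqref{empty}. \qed

\begin{proof}[Proof of Corollary~\ref{C1}]
Here $a=1$, $\bar b=\mu\delta$ and $\delta'=-1/s^2$. The second equation in \eqref{transport} becomes
\[
(\log\phi)'=\Bigl(1+\frac\nu\theta+\frac\mu\theta\,\delta\Bigr)\delta'.
\]
As $\phi(x^*)=1$ and $\delta(x^*)=0$, the function $\phi$ is the last factor of \eqref{g}. By \eqref{line},
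\[
f_0(x,y)=\phi(x)\left(\frac{x+1}{x+y}\right)^{(\nu+\mu\delta(x))/\theta}.
\]
Stirling's series refines \eqref{Stirling} to all orders, uniformly on compact subsets of $(0,\infty)^2$. Multiplying it by the expansion of Theorem~\ref{T1} and taking logarithms gives the first claim. Finally, $G(0,y)=\phi(0)$ for all $y>0$, and $\delta(0)=\varrho$. This gives the value of $C_0$.
\end{proof}

\section{Proofs of Theorems~\ref{T3} and~\ref{T4}}\label{S6}

Let $\varphi$ be smooth on $\Omega$, with $|\varphi|\leqslant C(1+\sigma)$ on $\mathbb{R}_+^d$. Theorem~\ref{T1}, \eqref{global} and Lemma~\ref{LP}(a) give
\begin{equation}\label{expect}
\E\,\varphi(Z/A)=\sum_\cN P\,\varphi\,(f_0+\eps f_1)+O(\eps^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T3}]
On $\cN$ we have $|f-1|\leqslant C(|\xi-\xi^*|+\eps)$. The complement of $\cN$ has exponentially small mass under both $P$ and $\Pi$. Lemma~\ref{LP}(b) now gives the total variation bound, and with it the Gaussian limit.

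Next take $\varphi=\xi-\xi^*$ in \eqref{expect}. Expanding at $\xi^*$ and using Lemma~\ref{LP}(a,b), we get
\[
\E Z=A\xi^*+(x^*,0)+\Sigma\,\nabla f_0(\xi^*)+O(\eps).
\]
The integral in \eqref{phi} is $O(\|x-x^*\|^2)$ near $x^*$. Together with \eqref{line}, this gives
\[
\partial_{x_i}f_0(\xi^*)=-(1+\chi)(1-\varrho)^2,\qquad\partial_{y_j}f_0(\xi^*)=-(1-\varrho)\nu_j/\theta_j.
\]
Since $\sum_{i'}\Sigma_{ii'}=x_i^*/(1-\varrho)$, formulas \eqref{means} follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
The stationary input and output rates of each class are equal (see \cite[Lemma~III.1]{OS}), that is,
\begin{equation}\label{conserv}
\alpha_i=\mu_i\,\E\frac{N_i}{|Z|},\qquad\beta_j=\theta_j\,\E M_j+\nu_j\,\E\frac{M_j}{|Z|}.
\end{equation}
Combining this with \eqref{FP} and summing over classes gives, as in \cite{SS},
\begin{equation}\label{closed}
\E\frac{M_j}{|Z|}=\frac{\beta_j^\ex}{\nu_j},\qquad\Pi(0)=1-\varrho_\tot.
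\end{equation}

We first check that $A\to\infty$. Suppose that $A\leqslant A_0$ along a subsequence. The Kolmogorov equations imply $\Pi(z+e_k)q(z+e_k,z)\leqslant\Pi(z)q(z)$. Hence $\mathbb{P}(|Z|\leqslant\ell)\leqslant C(\ell,A_0)\,\Pi(0)$ for each $\ell\geqslant1$, and
\[
\varrho_\tot-\varrho=\E\frac{|M|}{|Z|}\leqslant C(\ell,A_0)(1-\varrho_\tot)+\frac{A_0}{\ell}.
\]
Letting $\varrho_\tot\uparrow1$ and then $\ell\to\infty$ contradicts $\varrho<1$.

We may now apply \eqref{expect} to $\varphi=y_j/\sigma$. With \eqref{closed}, it gives $\beta_j^\ex/\nu_j=(1-\varrho)a_j+O(\eps)$, and so $a=\bar a+O(\eps)$. On $\Delta$, the function $\kappa$ is Lipschitz and $\log C_0$ is uniformly continuous. Thus \eqref{empty} and \eqref{closed} yield
\[
\Lambda=H_0A-\bar\kappa\log A-\log\bar C_0+o(1).
\]
This shows first that $A\sim\Lambda/H_0$, and then that $A=A_\mob+o(1)$. The remaining claims on $\E N_i$ and on the Gaussian limit follow from Theorem~\ref{T3}, because $Aa-A_\mob\bar a=O(1)$.

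For $\E M_j$ we need the sharper estimate $A(a-\bar a)=o(1)$. Apply \eqref{expect} to $\varphi=(y_j-a_j|y|)/\sigma$. By \eqref{closed}, its left-hand side equals $(\varrho_\tot-\varrho)(\bar a_j-a_j)$. The function $\varphi$ vanishes on $y=a$. For $j'\in J$, its derivatives at $\xi^*$ are
\[
\partial_{y_{j'}}\varphi=(1-\varrho)(\mathbf 1_{j'=j}-a_j),\qquad
\partial^2_{y_{j'}}\varphi=-2(1-\varrho)^2(\mathbf 1_{j'=j}-a_j).
\]
In particular $\sum_{j'}a_{j'}\partial^2_{y_{j'}}\varphi=0$. Lemma~\ref{LP}(b) then gives
\begin{align*}
(\varrho_\tot-\varrho)(\bar a_j-a_j)
&=\eps\sum_{j'}a_{j'}\,\partial_{y_{j'}}\varphi\;\partial_{y_{j'}}f_0+O(\eps^2)\\
&=-\eps(1-\varrho)^2a_j\Bigl(\frac{\nu_j}{\theta_j}-\chi\Bigr)+O(\eps^2).
\end{align*}
Therefore $A(a_j-\bar a_j)=(1-\varrho)\bar a_j(\nu_j/\theta_j-\bar\chi)+o(1)$, where $\bar\chi$ is the value of $\chi$ at $\bar a$. Substituting in \eqref{means}, we obtain
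\begin{equation}\label{closedmeans}
\begin{aligned}
\E N_i&=x_i^*\bigl(A_\mob+\varrho-(1-\varrho)\bar\chi\bigr)+o(1),\\
\E M_j&=\bar a_j\bigl(A_\mob-(1-\varrho)\bar\chi\bigr)+o(1).
\end{aligned}
\end{equation}
When $\nu_j/\theta_j$ does not depend on $j$, this is \eqref{means} with $(A,a)$ replaced by $(A_\mob,\bar a)$.
\end{proof}

\noindent\textbf{Restriction on the statement of Theorem~\ref{T4}.} The last computation shows that one clause of Theorem~\ref{T4} must be narrowed. Direct substitution in the formula for $\E M_j$ in \eqref{means} is valid when all ratios $\nu_j/\theta_j$ are equal, and in particular with a single impatient class. In general, $\nu_j/\theta_j$ must also be replaced by $\bar\chi$. The closed-loop means are given in all cases by \eqref{closedmeans}. The other assertions of Theorem~\ref{T4} hold as stated.

\begin{remark}\label{R1}
In Section~4 of \cite{NSS}, the coefficient of $\log(x+y)$ in $\theta h_0$ equals $\nu+\mu\delta(x)$, in agreement with \eqref{g}. The sign of $\mu\delta(x)$ changes when this formula is restated at the start of Section~5 there. The same term is then omitted from $\partial h_0/\partial y$, which removes the factor $\phi$.

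The exact identity $\E[N/(N+M)]=\varrho$ from \eqref{conserv} provides a check. Expanding it to second order around $(Ax^*,A)$ gives $\E N=x^*(\E M+\varrho)+o(1)$, and \eqref{means} satisfies this relation. With the prefactor of \cite{NSS}, the computation in the proof of Theorem~\ref{T3} would give $\E N=x^*(A+1)+o(1)$ and $\E M=A-(1-\varrho)\nu/\theta+o(1)$, which violates it.
\end{remark}

\section{Conclusion}

For the PS queue with patient and impatient classes, the singular perturbation expansion of the stationary distribution holds to all orders on compact sets away from the origin. Near the origin, a ratio of Gamma functions describes the boundary layer. It produces the factor $A^\kappa$ in the empty-queue probability, and hence a term in $\log\log(1/(1-\varrho_\tot))$ in the closed-loop means \eqref{closedmeans}.

We have obtained only the leading term inside this layer, and only the upper bound \eqref{global} when $|z|/A$ is unbounded. Higher-order terms at the origin, and estimates that remain uniform as $\varrho\uparrow1$ or $\theta_j\downarrow0$, are left open.

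\appendix

\section{Proof of Lemma~\ref{LP}}\label{AppA}

For $t\in\mathbb{R}^d$ near $0$,
\[
\log\sum_zP(z)e^{t\cdot z}=(A+1)\log\frac{1-\varrho}{1-\sum_i\varrho_ie^{t_i}}+A\sum_ja_j(e^{t_j}-1).
\]

\textbf{(a)} This formula gives $\sum_zP(z)e^{t|z-A\xi^*|}\leqslant Ce^{CAt^2}$ for small real $t>0$. Also $1+\sigma\leqslant C+\eps|z-A\xi^*|$. For fixed small $t$ and large $A$, the sum in (a) is therefore at most $C\exp(C\sqrt A-t\eta A+CAt^2)$. It suffices to take $t$ small enough.

\textbf{(b)} The mean of $z-A\xi^*$ is $(x^*,0)$ and its covariance is $A\Sigma+O(1)$. All its higher cumulants are affine functions of $(Aa_j)_{j\in J}$. A moment of order $l$ is thus a polynomial in $(A,a)$ of degree at most $\lfloor l/2\rfloor$ in $A$. Dividing by $A^l$ gives the claims on moments. The cumulants of order at least $3$ of $(z-A\xi^*)/\sqrt A$ tend to $0$, which gives the Gaussian limit.

\textbf{(c)} Expand $\varphi$ at $\xi^*$ with a remainder $O(\|\xi-\xi^*\|^{2l})$, where $l$ is arbitrary, and apply (a) and (b).

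\textbf{(d)} On $\cB_K$, Stirling's formula bounds the patient factor of \eqref{P} below by $cA^{-\#I/2}e^{-A\Phi(x)}$. Here $A\Phi(x)=O(1)$, because $\Phi$ and $\nabla\Phi$ vanish at $x^*$. For the Poisson factors, we use $m!\leqslant e\sqrt{m+1}\,(m/e)^m$ and $v\log v-v+1\leqslant(v-1)^2$. These give
\[
e^{-A_j}\frac{A_j^{m_j}}{m_j!}\geqslant\frac{\exp(-(m_j-A_j)^2/A_j)}{e\sqrt{m_j+1}}\geqslant cA^{-1/2}
\]
on $\cB_K$. \qed

\section{Proof of Lemma~\ref{Ltr}}\label{AppB}

\textbf{(a)} Since $\Omega$ is convex, Taylor's formula gives $\varphi=\sum_j(y_j-a_j)\varphi_j$ with smooth $\varphi_j$. Therefore
\[
\varphi(x,Y_t)=\sum_je^{-\theta_jt}(y_j-a_j)\,\varphi_j(x,Y_t).
\]
Let $\xi$ range over a compact subset of $\Omega$. By \eqref{Ylow}, the points $(x,Y_t)$, $t\geqslant0$, stay in a compact subset of $\Omega$. Every derivative of the integrand in $(\xi,a)$ is then $O(e^{-\theta_{\min}t})$, so $v$ is smooth. Differentiating $v(x,Y_t)=\int_t^\infty\varphi(x,Y_{t'})\,\mathrm dt'$ at $t=0$ gives $\cD v=-\varphi$.

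\textbf{(b)} The flow $X_t$ has vector field $s\,b$. It preserves $\mathbb{R}_+^I$, because $b_i>0$ when $x_i=0$. By \eqref{quad}, $\|e^{tB}\|\leqslant Ce^{-ct}$. Write $\varphi=\sum_i(x_i-x_i^*)\varphi_i$ and argue as in (a). This shows that $\psi$ is $\mathscr C^\infty$ and that $s\,b\cdot\nabla\psi=-s\,\varphi$. \qed

\end{document}
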